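# NO-GAP SECOND ORDER CONDITIONS FOR NONLINEAR PARABOLIC BOUNDARY CONTROL PROBLEMS WITH NONDEGENERATE BANG-BANG CONTROLS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper characterizes quadratic growth for the parabolic boundary control problem of GOLDBERG and TRÖLTZSCH /12/, which has bounds on the control and finitely many state constraints. That problem admits a control cost $\mu\int u^2$ with $\mu\ge0$, but the hypotheses of its main theorem (/12/, thm. 4) can be met only if $\mu>0$. We treat the case $\mu=0$ in domains of any dimension.

For $\mu=0$ we assume some smoothness of the coefficient of the control, (A2), and a bound on the small level sets of the switching function, (A3). The latter forces the control to be bang-bang. We prove that strict positivity of a second variation on a set of critical measures implies quadratic growth in $L_1$, among all feasible controls whose states are uniformly close to the reference state. The converse holds under a further level set bound at the final time, (A4), and a strict regularity condition on the active state constraints, (A5). This is theorem 1.

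The switching function need not be differentiable, and the second derivative of the Lagrange function need not be bounded in the $L_1$-norm. For regular switching surfaces the condition becomes an explicit integral inequality (theorem 3). The proof also covers $\mu>0$, where it yields thm. 4 of /12/. Earlier work is discussed in section 4.

Let $D\subset R^n$, $n\ge1$, be a bounded domain with $C^\infty$-boundary $\Gamma$, and put $\Sigma=[0,T]\times\Gamma$. The data are $T>0$, $\mu\ge0$, $u_1<u_2$, $t_i\in(0,T]$, $c_i\in R$ and $q,f_i\in C(\bar D)$, $i=1,\dots,k$. The problem (P) reads:

Minimize
$$F(u)=\int_D(w(T,r)-q(r))^2dr+\mu\int_\Sigma u^2\,dS\,dt$$
subject to
$$w_t=\Delta w-w\ \text{ in }D,\qquad w(0,\cdot)=0,\qquad \partial w/\partial n=b(t,r,w,u)\ \text{ on }\Gamma,\tag{1.1}$$
$$u\in U_{ad}=\{u\in L_\infty(\Sigma):u_1\le u\le u_2\},$$
$$g_i(u)=\int_Df_i(r)w(t_i,r)\,dr-c_i\le0,\qquad i=1,\dots,k.$$

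As in /12/,
$$b(t,r,x,u)=b_1(t,r,x)+b_2(t,r,x)u.\tag{1.2}$$
The functions $b_1,b_2$ are measurable in $(t,r)$ and twice differentiable in $x$. For $x$ in bounded sets, they and these derivatives are bounded, and continuous in $x$ uniformly in $(t,r)$. The bilinear heat exchange law $\partial w/\partial n=u(\vartheta-w)$ is included, and $b_2$ may vanish.

## 2. Transformation to an integral equation

We write $\xi=(t,r)$, $\eta=(t',r')$ and $d\xi=dS\,dt$, where $dS$ is the counting measure if $n=1$. The measure of $A\subset\Sigma$ is $|A|$. The norms of $L_p(\Sigma)$, $L_2(D)$ and $C([0,T]\times\bar D)$ are $\|\cdot\|_p$, $\|\cdot\|_D$ and $\|\cdot\|_C$. We put $M=u_2-u_1$ and
$$d(\xi,\eta)=|t-t'|^{1/2}+|r-r'|,\qquad B(\xi,\rho)=\{\eta\in\Sigma:d(\xi,\eta)<\rho\}.$$
Then
$$|B(\xi,\rho)|\le C\rho^{n+1},\qquad\int_{B(\xi,\rho)}d(\xi,\eta)^{-n}d\eta\le C\rho.\tag{2.1}$$

Let $G(\xi,\eta)$ be the Neumann Green function of $\partial_t-\Delta+1$, set equal to zero for $\tau=t-t'\le0$. It depends only on $\tau,r,r'$ and is symmetric in $r,r'$. For $0<\tau\le T$ it satisfies the classical estimates (see /10/)
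$$|G|+\tau^{1/2}|\nabla_rG|+\tau|\partial_tG|\le C\,\Psi(\tau,r-r'),\qquad\Psi(\tau,r)=\tau^{-n/2}e^{-c|r|^2/\tau}.\tag{2.2}$$
Note that $\Psi(\tau,r-r')\le Cd(\xi,\eta)^{-n}$.

Put $Kf=\int_\Sigma G(\cdot,\eta)f(\eta)d\eta$ for $f\in L_\infty(\Sigma)$. Splitting the integral at a distance comparable to $\delta=d(\xi,\xi')$, we get from (2.2)
$$|Kf(\xi)-Kf(\xi')|\le C\delta(1+|\log\delta|)\|f\|_\infty.\tag{2.3}$$
By symmetry, the same holds for the transposed operator $K^*$.

A state is a function $w\in C([0,T]\times\bar D)$ with $w=K\,b(\cdot,w,u)$. This is the mild solution of /12/, written with kernels. We retain the assumption

**(A1)** Every $u\in U_{ad}$ has exactly one state.

**Lemma 1:** Let $\|a\|_\infty\le R$. There is a kernel $G_a(\xi,\eta)$, $\xi\in[0,T]\times\bar D$, $\eta\in\Sigma$, vanishing for $t\le t'$, with the following properties.

(i) For $f\in L_\infty(\Sigma)$, the function $K_af=\int_\Sigma G_a(\cdot,\eta)f(\eta)d\eta$ is the unique continuous solution of $z=K(az+f)$.

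(ii) $|G_a|\le C_R\Psi$, and $G_a$ is continuous for $\xi\ne\eta$. If $\|a_j\|_\infty\le R$ and $\|a_j-a\|_1\to0$, then $G_{a_j}\to G_a$ uniformly on $\{d\ge\rho\}$ for each $\rho>0$.

(iii) Let $f\in C(\bar D)$ and $\tau\in(0,T]$. The function $P(\eta)=\int_DG_a((\tau,r),\eta)f(r)dr$, $t'<\tau$, extends continuously to $[0,\tau]\times\Gamma$. It is Hölder continuous there if $f$ is Hölder continuous.

**Proof:** Put $G^0=G$ and $G^{l+1}(\xi,\eta)=\int_\Sigma G(\xi,\zeta)a(\zeta)G^l(\zeta,\eta)d\zeta$. Completing the square gives, for $\tau=\tau_1+\tau_2$,
$$\int_\Gamma\Psi(\tau_1,r-r'')\Psi(\tau_2,r''-r')\,dS_{r''}\le C\Big(\frac{\tau}{\tau_1\tau_2}\Big)^{1/2}\Psi(\tau,r-r').$$
By induction, $|G^l|\le C_l\tau^{l/2}\Psi$ with
$$C_{l+1}/C_l=CR\int_0^1(1-\theta)^{-1/2}\theta^{(l-1)/2}d\theta\to0.$$
Hence $G_a=\sum_lG^l$ converges and obeys the stated bound. Iteration of the integral equation gives (i).

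If $d(\xi,\eta)\ge\rho>2\delta$, the balls $B(\xi,\delta)$ and $B(\eta,\delta)$ contribute at most $C\rho^{-n}\delta$ to $G^{l+1}(\xi,\eta)$. So the continuity assertions in (ii) follow for each $G^l$ by induction, and then for the sum.

Finally, $P$ is bounded and $P=P_0+K^*(aP)$. Here $P_0$ is the solution at time $\tau-t'$ of the homogeneous Neumann problem with initial value $f$. It is continuous up to $t'=\tau$, and Hölder continuous if $f$ is. Now (2.3) gives (iii). #

Fix a feasible control $u_0$ with state $w_0$, and let $V=U_{ad}-u_0$. For $u\in U_{ad}$ with state $w$ we always write $v=u-u_0$ and $y=w-w_0$. Define on $\Sigma$
$$\beta=b_2(\cdot,w_0),\qquad\beta'=b_{2,x}(\cdot,w_0),$$
$$a_u=\int_0^1b_x(\cdot,w_0+\theta y,u)\,d\theta,\qquad\kappa_u=\int_0^1(1-\theta)\,b_{xx}(\cdot,w_0+\theta y,u)\,d\theta.$$
For $u=u_0$ we write $a_0,\kappa_0$. Let $P(\tau,f)$ be the function of lemma 1 (iii) for $a=a_0$, extended by zero to $t'>\tau$.

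We have $b(\cdot,w,u)-b(\cdot,w_0,u_0)=a_uy+\beta v$. Together with Taylor's formula this gives the exact relations
$$y=K_{a_u}(\beta v),\qquad(a_u-a_0)y=\kappa_uy^2+\beta'yv,\tag{2.4}$$
$$\int_Df\,y(\tau)\,dr=\int_\Sigma P(\tau,f)\big(\beta v+(a_u-a_0)y\big)\,d\xi.\tag{2.5}$$

**Lemma 2:** The map $u\mapsto w$ is continuous from $(U_{ad},\|\cdot\|_1)$ to $C([0,T]\times\bar D)$. As $\|v\|_1\to0$, the functions $a_u,\kappa_u$ stay bounded and tend to $a_0,\kappa_0$ in $L_1$, and
$$\int_Df\,y(\tau)\,dr=\int_\Sigma P(\tau,f)\beta v\,d\xi+o(\|v\|_1).\tag{2.6}$$

**Proof:** Modify $b$ for $|x|>\|w_0\|_C+1$ so that $b_x$ becomes bounded. The modified equation is solvable by Picard iteration. By (2.4) and (2.1), its solution satisfies $\|y\|_C\le C(\rho+\rho^{-n}\|v\|_1)$ for all $\rho>0$. For small $\|v\|_1$ it therefore solves the original equation, and $\|y\|_C\to0$ as $\|v\|_1\to0$. This argument applies at every point of $U_{ad}$.

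The assertions on $a_u,\kappa_u$ follow. By (2.4),
$$\|(a_u-a_0)y\|_1\le C\|v\|_1\sup_\eta\int_\Sigma|a_u-a_0|(\xi)\,d(\xi,\eta)^{-n}d\xi=o(\|v\|_1),$$
so (2.5) gives (2.6). #

## 3. First order conditions and the switching function

For $\lambda\in R^k$ put $L=F+\sum\lambda_ig_i$ and
$$p_i=P(t_i,f_i),\qquad\varphi=2P(T,w_0(T)-q)+\sum_i\lambda_ip_i,\qquad\sigma=\varphi\beta+2\mu u_0.$$
Thus $\varphi$ is the boundary value of the adjoint state, and $\sigma$ is the *switching function*. From now on we suppose that $(u_0,\lambda)$ satisfies the first order conditions
$$\lambda_i\ge0,\qquad\lambda_ig_i(u_0)=0,\qquad\sigma v\ge0\ \text{ a.e. for all }v\in V.\tag{3.1}$$
These are the conditions of /12/, thm. 2, with the adjoint equation solved. We put
$$E(v)=\int_\Sigma(\sigma v+\mu v^2)\,d\xi=\int_\Sigma(|\sigma||v|+\mu v^2)\,d\xi,\qquad v\in V.$$
By (2.4) and (2.5),
$$L(u)-L(u_0)=E(v)+\|y(T)\|_D^2+H_u,\qquad H_u=\int_\Sigma\varphi\,(\kappa_uy^2+\beta'yv)\,d\xi.\tag{3.2}$$

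The functions $p_i$ and $\varphi$ may jump at the times $t_i$. Let $\hat\Sigma$ be the disjoint union of the closed cylinders into which these times cut $\Sigma$. It is compact, and $p_i$, $\varphi$ are continuous on it. Functions on $\Sigma$, as well as $d$ and $d\xi$, are carried over to $\hat\Sigma$.

**If $\mu=0$, and only then, we assume (A2) and (A3).** By osc we mean the essential oscillation.

**(A2)** $b_2$ is locally Lipschitz with respect to $d(\xi,\eta)+|x-x'|$, and $b_{2,x}$ is continuous.

**(A3)** There are $C_0>0$ and $\gamma\in(0,1]$ such that, for all $s>0$ and all balls $B=B(\xi,\rho)$ with $\xi\in\Sigma$, $\rho\le1$,
$$|\{|\sigma|\le s\}|\le C_0s,\qquad\operatorname{osc}_B\varphi\cdot|B\cap\{|\sigma|\le s\}|\le C_0\,s\,\rho^{\,n-1+\gamma}.$$

The first inequality is the usual structural assumption for bang-bang controls, cf. /7/. The second is a local version of it. Section 5 verifies both for regular switching surfaces.

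For $\mu=0$ we have $\|v\|_1\le MC_0s+E(v)/s$ for every $s>0$. For $\mu>0$ we have $\mu\|v\|_2^2\le E(v)$, and we set $\gamma=1$. In both cases
$$\|v\|_1^2\le C\,E(v),\qquad v\in V.\tag{3.3}$$

In general $H_u$ is not $O(\|v\|_1^2)$. The next lemma, on which the paper rests, shows that the singular part of $H_u$ is small compared with $E(v)$. For a measure $m\ge0$ on $\hat\Sigma$ put
$$N_\rho(m)=\int_\Sigma|\varphi(\zeta)|\Big(\int_{0<d(\zeta,\eta)<\rho}\frac{|\beta(\eta)|\,dm(\eta)}{d(\zeta,\eta)^n}\Big)^2d\zeta+\iint_{0<d(\xi,\eta)<\rho}\frac{|\varphi(\xi)\beta(\eta)|}{d(\xi,\eta)^n}\,dm(\xi)\,dm(\eta).$$
Fix a number $\rho_0$ greater than the $d$-diameter of $\Sigma$.

**Lemma 3:** $N_\rho(|v|\,d\xi)\le C\rho^{\gamma/2}E(v)$ for all $v\in V$ and $0<\rho\le\rho_0$.

**Proof:** By (2.1) and Schur's test, $N_\rho(|v|d\xi)\le C\rho\|v\|_2^2$ for every $v\in L_2(\Sigma)$. This settles the case $\mu>0$.

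Let $\mu=0$, so that $\sigma=\varphi\beta$. For a symmetric kernel $A\ge0$, ordering the two points by the size of $|\sigma|$ gives
$$\iint A(\xi,\eta)|v(\xi)||v(\eta)|\,d\eta\,d\xi\le2M\int|v(\xi)|\int_{|\sigma(\eta)|\le|\sigma(\xi)|}A(\xi,\eta)\,d\eta\,d\xi.\tag{3.4}$$
Apply (2.1) and (A3) with $s=|\sigma(\xi)|$. For $0\le\theta\le1$, $0<\delta\le2\rho_0$ and almost all $\xi$ we obtain
$$\big(|\sigma(\xi)|+\delta^\theta\operatorname{osc}_{B(\xi,\delta)}\varphi\big)\,\big|B(\xi,\delta)\cap\{|\sigma|\le|\sigma(\xi)|\}\big|\le C|\sigma(\xi)|\,\delta^{\,n-1+\gamma+\theta}.\tag{3.5}$$
For $\delta>1$ this uses the first inequality of (A3).

Put $W_\delta(\zeta)=\delta^{-n}\int_{B(\zeta,\delta)}|\beta v|\,d\eta$. Then $\int|\varphi|W_\delta^2$ is the left side of (3.4) for
$$A=\delta^{-2n}|\beta(\xi)\beta(\eta)|\int_{B(\xi,\delta)\cap B(\eta,\delta)}|\varphi|\,d\zeta.$$
This kernel vanishes unless $d(\xi,\eta)<2\delta$. From $|\varphi(\zeta)\beta(\xi)|\le|\sigma(\xi)|+C|\varphi(\zeta)-\varphi(\xi)|$ we get
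$$A\le C\delta^{1-n}\big(|\sigma(\xi)|+\operatorname{osc}_{B(\xi,2\delta)}\varphi\big).$$
So (3.4) and (3.5) with $\theta=0$ yield
$$\int_\Sigma|\varphi|W_\delta^2\,d\zeta\le C\delta^\gamma E(v).\tag{3.6}$$

Next take $A=\delta^{-n}1_{\{d<\delta\}}\big(|\varphi(\xi)\beta(\eta)|+|\varphi(\eta)\beta(\xi)|\big)$. The sum in parentheses equals
$$|\sigma(\xi)|+|\sigma(\eta)|-\big(|\varphi(\xi)|-|\varphi(\eta)|\big)\big(|\beta(\xi)|-|\beta(\eta)|\big).$$
By (2.3) and (A2), $\beta$ is Hölder continuous with respect to $d$ with exponent $\theta=1-\gamma/2$. Hence, for $|\sigma(\eta)|\le|\sigma(\xi)|$,
$$A\le C\delta^{-n}\big(|\sigma(\xi)|+\delta^\theta\operatorname{osc}_{B(\xi,\delta)}\varphi\big).$$
Now (3.4) and (3.5) yield
$$\delta^{-n}\iint_{d<\delta}|\varphi(\xi)\beta(\eta)||v(\xi)||v(\eta)|\,d\eta\,d\xi\le C\delta^{\gamma/2}E(v).\tag{3.7}$$

Finally, $d^{-n}1_{\{0<d<\rho\}}\le2^n\sum_\delta\delta^{-n}1_{\{d<\delta\}}$, where $\delta=\rho,\rho/2,\rho/4,\dots$. Sum (3.7) over these $\delta$, and use (3.6) with the triangle inequality in $L_2(|\varphi|d\zeta)$. #

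## 4. Necessary and sufficient second order optimality conditions

For $\mu>0$ the theory is well developed. CASAS and TRÖLTZSCH showed that positivity on the critical cone gives quadratic growth in $L_2$ /5/, and they studied neighbourhoods defined by the state /6/. Parabolic bilinear boundary control is treated by CASAS and MATEOS /4/. We claim no essential novelty in this case, and our sufficiency proof follows the contradiction scheme of /5/.

For $\mu=0$ there are two main approaches. CASAS /1/ requires coercivity with respect to the linearized state on an enlarged cone; see also /3/, /2/, /11/. CASAS, D. WACHSMUTH and G. WACHSMUTH /7/, /8/ combine the structural assumption with a lower bound $-c\|v\|_1^2$ for the second derivative. Both approaches give sufficient conditions.

CHRISTOF and G. WACHSMUTH /9/ closed the gap in the second approach for continuously differentiable switching functions; see also /14/. The use of measures as directions and the surface integral in theorem 3 below come from /9/. The results of /7/, /8/, /9/, /14/ need continuity properties of the second derivative in $L_1$ or nearby norms. For elliptic bilinear boundary control, /8/ leaves their verification open beyond two dimensions. For (P), boundedness in $L_1$ can fail even if $n=1$, as the example in section 5 shows. Lemma 3 takes its place.

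We first define a set $\mathcal K$ of *directions*. Each $h\in\mathcal K$ has an associated measure $m_h$ on $\hat\Sigma$ and a cost $E(h)$.

*Case $\mu>0$.* Here $\mathcal K$ consists of all $h\in L_2(\Sigma)$ such that $\sigma h=0$, $h\ge0$ where $u_0=u_1$, and $h\le0$ where $u_0=u_2$. We put $m_h=h\,d\xi$ and $E(h)=\mu\|h\|_2^2$.

*Case $\mu=0$.* Let $\Theta_\varepsilon$ be the image of $\varepsilon^{-1}d\xi$ under the map
$$J_\varepsilon:\hat\Sigma\to\hat\Sigma\times R,\qquad J_\varepsilon(\xi)=(\xi,\sigma(\xi)/\varepsilon).$$
We denote the last coordinate by $s$. By (A3), $\Theta_\varepsilon(\{|s|\le R\})\le C_0R$ for all $R>0$. So every null sequence of values $\varepsilon$ has a subsequence along which $\Theta_\varepsilon$ converges vaguely, that is, on continuous functions with compact support. We call the limits *profiles*.

Now $\mathcal K$ consists of all measures $h$ on $\hat\Sigma\times R$ such that
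$$0\le h\le M\Theta\ \text{ for some profile }\Theta,\qquad E(h):=\int|s|\,dh<\infty.$$
Such an $h$ has finite mass, denoted by $\|h\|_1$, and gives no mass to $\{s=0\}$. We let $m_h$ be the projection of $\operatorname{sign}(s)\,h$ onto $\hat\Sigma$.

Let $v_j\in V$, $\varepsilon_j>0$, $\varepsilon_j\to0$ and $E(v_j)=O(\varepsilon_j^2)$. We write $(v_j,\varepsilon_j)\to h$ if

- for $\mu>0$: $v_j/\varepsilon_j\to h$ weakly in $L_2(\Sigma)$;
- for $\mu=0$: the images $h_j$ of $\varepsilon_j^{-1}|v_j|\,d\xi$ under $J_{\varepsilon_j}$ converge vaguely to $h$.

The convergence is called *strong* if also $\limsup E(v_j)/\varepsilon_j^2\le E(h)$.

**Lemma 4:** (i) Every such sequence has a subsequence converging to some $h\in\mathcal K$. If $(v_j,\varepsilon_j)\to h$, then $E(h)\le\liminf E(v_j)/\varepsilon_j^2$ and
$$\varepsilon_j^{-1}\int\omega v_j\,d\xi\to\int\omega\,dm_h\tag{4.1}$$
for all $\omega\in C(\hat\Sigma)$, and for all $\omega\in L_\infty(\Sigma)$ if $\mu>0$. Strong convergence implies $\|v_j\|_1/\varepsilon_j\to\|h\|_1$.

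(ii) Every $h\in\mathcal K$ is a strong limit, and
$$N_\rho(|m_h|)\le C\rho^{\gamma/2}E(h),\qquad0<\rho\le\rho_0.\tag{4.2}$$

**Proof:** Let $\mu>0$. Then $v_j/\varepsilon_j$ is bounded in $L_2$, the sign conditions pass to weak limits, and $\|\sigma v_j\|_1/\varepsilon_j\to0$. Strong convergence in the above sense implies convergence in the $L_2$-norm. This proves (i). For (ii), let $u_0+v_j$ be the pointwise projection of $u_0+\varepsilon_jh$ onto $[u_1,u_2]$. Then $\sigma v_j=0$ and $v_j/\varepsilon_j\to h$ in $L_2$. Inequality (4.2) is the Schur estimate from lemma 3.

Let $\mu=0$. We have
$$h_j\le M\Theta_{\varepsilon_j},\qquad\int|s|\,dh_j=E(v_j)/\varepsilon_j^2,\qquad v_j=|v_j|\operatorname{sign}\sigma.$$
Vague compactness gives a limit $h\in\mathcal K$, and lower semicontinuity gives the bound for $E(h)$. Moreover, $h_j(\{|s|\le R\})\le MC_0R$ and $h_j(\{|s|\ge R\})\le C/R$ for all $R>0$. Hence $\omega(\xi)$ and $\omega(\xi)\operatorname{sign}s$ may be used as test functions. This proves (i). It also shows that $\varepsilon_j^{-1}|v_j|d\xi$ converges weakly to the projection $\bar m$ of $h$, and $\bar m\ge|m_h|$.

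For (ii) write $h=\chi\Theta$ with $0\le\chi\le M$. Approximate $\chi$ in $L_1((1+|s|)\Theta)$ by compactly supported continuous functions $\chi_l$ with $0\le\chi_l\le M$. By (3.1), $v=(\chi_l\circ J_\varepsilon)\operatorname{sign}\sigma$ belongs to $V$. Its image measure is $\chi_l\Theta_\varepsilon$. Along the sequence defining $\Theta$, this converges to $\chi_l\Theta$, and the integrals of $|s|$ converge too. A diagonal sequence therefore converges strongly to $h$.

The integrands in $N_\rho$ are nonnegative and lower semicontinuous. By Fatou's lemma and lemma 3,
$$N_\rho(\bar m)\le\liminf\varepsilon_j^{-2}N_\rho(|v_j|d\xi)\le C\rho^{\gamma/2}E(h).\qquad\#$$

For $m=m_h$ define the linearized state and the linearized constraints by
$$z_m(\xi)=\int G_{a_0}(\xi,\eta)\beta(\eta)\,dm(\eta),\qquad\ell_i(m)=\int p_i\beta\,dm.$$
We write $\ell_i(v)$ for $\ell_i(v\,d\xi)$. Further, put
$$H(m)=\int_\Sigma\varphi\kappa_0z_m^2\,d\xi+\iint\varphi(\xi)\beta'(\xi)G_{a_0}(\xi,\eta)\beta(\eta)\,dm(\eta)\,dm(\xi),$$
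$$\|z_m(T)\|_D=\sup\Big\{\int P(T,f)\beta\,dm:\ f\in C(\bar D),\ \|f\|_D\le1\Big\}\in[0,\infty].$$
The integrals in $H(m)$ converge absolutely by (4.2). If $|m|$ gives no mass to $\{t=T\}$, the supremum is the $L_2(D)$-norm of $z_m(T,\cdot)$.

The *second variation* is
$$Q(h)=E(h)+\|z_{m_h}(T)\|_D^2+H(m_h).$$
For $\mu>0$ it equals $\frac12L''(u_0)[h,h]$.

The next assumption is used only for necessity, and only if $\mu=0$.

**(A4)** $|B((T,r),\rho)\cap\{|\sigma|\le s\}|\le Cs\rho^n$ for all $r\in\Gamma$, $s>0$, $0<\rho\le1$.

**Lemma 5:** Let $(v_j,\varepsilon_j)\to h$, and let $u_j=u_0+v_j$ have the state $w_0+y_j$. Then
$$\frac{g_i(u_j)-g_i(u_0)}{\varepsilon_j}\to\ell_i(m_h),\qquad\frac{H_{u_j}}{\varepsilon_j^2}\to H(m_h),\qquad\liminf\frac{\|y_j(T)\|_D}{\varepsilon_j}\ge\|z_{m_h}(T)\|_D.$$
If the convergence is strong, and if $\mu>0$ or (A4) holds, then
$$(L(u_j)-L(u_0))/\varepsilon_j^2\to Q(h)<\infty.$$

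**Proof:** Write $m=m_h$. By (3.3), $\|v_j\|_1=O(\varepsilon_j)$. So (2.6) and (4.1) give the first assertion. They also give
$$\varepsilon_j^{-1}\int_Df\,y_j(T)\,dr\to\int P(T,f)\beta\,dm,\qquad f\in C(\bar D),\tag{4.3}$$
which implies the third.

For the second, take a continuous cutoff function of $d(\xi,\eta)$ with values in $[0,1]$, equal to $0$ for $d\le\rho/2$ and to $1$ for $d\ge\rho$. Multiply the kernels in $y_j=K_{a_{u_j}}(\beta v_j)$ and in $z_m$ by it, and call the results $y_j^\rho$ and $z^\rho$. By lemmas 1 and 2, the truncated kernels are continuous and converge uniformly. By (4.1), $y_j^\rho/\varepsilon_j\to z^\rho$ uniformly. Consequently
$$\varepsilon_j^{-2}\int\varphi\big(\kappa_{u_j}(y_j^\rho)^2+\beta'y_j^\rho v_j\big)d\xi\to\int\varphi\kappa_0(z^\rho)^2d\xi+\int\varphi\beta'z^\rho\,dm.$$
By the Cauchy–Schwarz inequality, the two sides differ from $H_{u_j}/\varepsilon_j^2$ and $H(m)$ by at most
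$$C\big(N_\rho+(N_\rho N_{\rho_0})^{1/2}\big),$$
evaluated at $\varepsilon_j^{-1}|v_j|d\xi$ and at $|m|$, respectively. By lemma 3 and (4.2), this is at most $C\rho^{\gamma/4}$, uniformly in $j$. Letting $\rho\to0$ proves the second assertion.

In view of (3.2) and (4.3), the last assertion follows once we show that $y_j(T)/\varepsilon_j$ is a Cauchy sequence in $L_2(D)$. We claim that, uniformly for $\|a\|_\infty\le R$ and $v\in V$,
$$\|K_a(\beta v)(T)\|_D^2\le C\|v\|_2^2\quad(\mu>0),\qquad\|K_a(\beta v)(T)\|_D^2\le CE(v)\quad(\mu=0).\tag{4.4}$$
The first bound is Schur's test.

For the second, let $f\in L_2(D)$ be extended by zero, let $f^*$ be its Hardy–Littlewood maximal function, and put
$$\tilde f(\eta)=\int_D\Psi(T-t',r-r')|f(r)|\,dr.$$
Regard $\eta$ as the point $(r',(T-t')^{1/2})$ of $R^n\times(0,\infty)$. The nontangential maximal function of $\tilde f$ is then at most $Cf^*$.

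We use Carleson's lemma (/13/, ch. II, §2). Suppose a measure on $R^n\times(0,\infty)$ gives mass at most $A\rho^n$ to every cylinder of height $\rho$ over a ball of radius $\rho$. Then the mass of the set where a function exceeds $R$ is at most $C_nA$ times the Lebesgue measure of the set where its nontangential maximal function exceeds $R$. By (A3) and (A4), this applies to $1_{\{|\sigma|\le s\}}d\eta$ with $A=Cs$. Thus
$$|\{\tilde f>R\}\cap\{|\sigma|\le s\}|\le Cs\operatorname{meas}\{Cf^*>R\}.$$
Let $\theta>0$. Splitting into the sets $\{2^l<\tilde f\le2^{l+1}\}$, $l\in Z$, and using the $L_2$ maximal theorem, we find
$$\int\tilde f|v|\le\frac{E(v)}\theta+M\int_{|\sigma|<\theta\tilde f}\tilde f\le\frac{E(v)}\theta+C\theta\sum_l4^l\operatorname{meas}\{Cf^*>2^l\}\le\frac{E(v)}\theta+C\theta\|f\|_D^2.$$
Since $|\int_Df\,K_a(\beta v)(T)\,dr|\le C\int\tilde f|v|$, minimizing over $\theta$ proves (4.4).

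Now take a continuous function $\omega(t)\in[0,1]$ with $\omega=0$ for $t\le T-2\delta$ and $\omega=1$ for $t\ge T-\delta$. The part of $y_j(T)/\varepsilon_j$ generated by $(1-\omega)v_j$ converges uniformly on $\bar D$, by lemma 1 and (4.1). The part generated by $\omega v_j$ is estimated by (4.4).

If $\mu>0$, then $\|\omega v_j\|_2/\varepsilon_j\to\|\omega h\|_2$, which tends to zero with $\delta$. If $\mu=0$, then $E(\omega v_j)=E(v_j)-E((1-\omega)v_j)$, so strong convergence and lower semicontinuity give
$$\limsup E(\omega v_j)/\varepsilon_j^2\le\int\omega|s|\,dh.$$
This also tends to zero with $\delta$. Indeed, covering $\Gamma$ by $O(\rho^{1-n})$ balls, we get from (A4) that $|\{|\sigma|\le s,\ t>T-\rho^2\}|\le Cs\rho$. Hence no profile gives mass to $\{t=T\}$. The Cauchy property follows. #

Let $I=\{i:g_i(u_0)=0\}$ and $I_+=\{i:\lambda_i>0\}$. A direction $h\in\mathcal K$ is *critical* if $m=m_h$ satisfies
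$$\ell_i(m)\le0\quad(i\in I),\qquad\ell_i(m)=0\quad(i\in I_+).\tag{4.5}$$
The second order condition is

**(SOC\*)** $Q(h)>0$ for every critical $h\ne0$.

For necessity we use the following strict regularity condition. It is void if $I$ is empty.

**(A5)** There is $\delta_0>0$ with the following property. For all small $\varepsilon>0$ and all $X\in R^I$ with $|X|_1:=\sum|X_i|\le\delta_0$, some $v\in V$ satisfies
$$E(v)\le\varepsilon^2,\qquad\ell_i(v)\le\varepsilon X_i\ \ (i\in I),\qquad\ell_i(v)=\varepsilon X_i\ \ (i\in I_+).$$

**Theorem 1:** Assume (A1), and let $u_0$ be feasible and satisfy (3.1). If $\mu=0$, assume (A2) and (A3).

(a) If (SOC\*) holds, there are $\alpha,\varepsilon>0$ such that
$$F(u)-F(u_0)\ge\alpha\Big(\|u-u_0\|_1^2+\mu\|u-u_0\|_2^2+\int_\Sigma|\sigma||u-u_0|\,d\xi+\|w(T)-w_0(T)\|_D^2\Big)\tag{4.6}$$
for all feasible $u$ with $\|w-w_0\|_C<\varepsilon$.

(b) Assume in addition (A5) and, if $\mu=0$, (A4). Suppose that for some $\alpha\ge0$
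$$F(u)-F(u_0)\ge\alpha\|u-u_0\|_1^2\quad\text{for all feasible $u$ in an $L_1$-neighbourhood of }u_0.\tag{4.7}$$
Then $Q(h)\ge\alpha\|h\|_1^2$ for all critical $h$.

Hence, under the assumptions of (b), nonnegativity of $Q$ on the critical directions is necessary for local optimality in $L_1$. Moreover, (SOC\*), the growth (4.6), and the growth (4.7) with some $\alpha>0$ are then equivalent.

**Proof:** (a) By (3.3) it suffices to bound $F(u)-F(u_0)$ from below by a positive multiple of $E(v)+\|y(T)\|_D^2$. If this is impossible, there are feasible $u_j$ with $\|y_j\|_C\to0$ and
$$F(u_j)-F(u_0)<\varepsilon_j^2/j,\qquad\varepsilon_j^2:=E(v_j)+\|y_j(T)\|_D^2>0.$$
By (3.1) and (3.2),
$$\varepsilon_j^2+H_{u_j}=F(u_j)-F(u_0)+\sum_i\lambda_ig_i(u_j)<\varepsilon_j^2/j.\tag{4.8}$$
Since $|H_{u_j}|\le C\|y_j\|_C$, we get $\varepsilon_j\to0$. By lemma 4 we may assume $(v_j,\varepsilon_j)\to h\in\mathcal K$. Lemmas 4 and 5 and (4.8) give
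$$H(m_h)\le-1,\qquad E(h)+\|z_{m_h}(T)\|_D^2\le1.$$
Thus $h\ne0$ and $Q(h)\le0$.

Feasibility and lemma 5 give $\ell_i(m_h)\le0$ for $i\in I$. The equality in (4.8) gives $\sum\lambda_ig_i(u_j)\ge-C\varepsilon_j^2$, and hence $\sum\lambda_i\ell_i(m_h)\ge0$. So $h$ is critical, which contradicts (SOC\*).

(b) Let $h$ be critical, and choose $(v_j,\varepsilon_j)\to h$ strongly. If $I$ is not empty, we first correct this sequence to make it feasible. Write $g,\ell$ for the vectors with components $i\in I$, and let $Z=\{X\in R^I:|X|_1\le\delta_0\}$.

Apply (A5) with $\varepsilon=\varepsilon_j$ at the vertices $\pm\delta_0e_i$ of $Z$. Combine the resulting elements of $V$ with the weights $\max(\pm X_i,0)/\delta_0$. Since $V$ and $E$ are convex and $E(0)=0$, we obtain continuous maps $X\mapsto\hat v_j(X)\in V$ on $Z$ with
$$E(\hat v_j(X))\le\varepsilon_j^2,\qquad\ell(\hat v_j(X))\le\varepsilon_jX,$$
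with equality in the components $i\in I_+$.

For $\theta\in[0,1]$ put $u_j(X,\theta)=u_0+(1-\theta)v_j+\theta\hat v_j(X)$. By (2.6), (3.3) and (4.1),
$$\varepsilon_j^{-1}g(u_j(X,\theta))=(1-\theta)\ell(m_h)+\theta\varepsilon_j^{-1}\ell(\hat v_j(X))+R_j(X,\theta).$$
Here $R_j$ is continuous, and $\bar R_j=\sup_{X,\theta}|R_j|_1\to0$.

Put $\theta_j=\bar R_j/\delta_0+1/j$. For large $j$, the map $X\mapsto-R_j(X,\theta_j)/\theta_j$ sends $Z$ into itself. By Brouwer's theorem it has a fixed point $X_j$. The control $u_j=u_j(X_j,\theta_j)$ satisfies
$$g(u_j)\le\varepsilon_j(1-\theta_j)\ell(m_h)\le0,\qquad g_i(u_j)=0\quad(i\in I_+).$$
If $I$ is empty, put $u_j=u_0+v_j$. The inactive constraints hold for large $j$ by continuity. So $u_j$ is feasible and $F(u_j)-F(u_0)=L(u_j)-L(u_0)$.

Since $\theta_j\to0$, the difference $u_j-u_0-v_j$ is $o(\varepsilon_j)$ in $L_1$, and in $L_2$ if $\mu>0$. Together with the convexity of $E$, this shows that $(u_j-u_0,\varepsilon_j)\to h$ strongly. Divide (4.7) by $\varepsilon_j^2$ and apply lemmas 4 and 5 to obtain $Q(h)\ge\alpha\|h\|_1^2$.

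Finally, (4.6) implies (4.7) by lemma 2. This gives the equivalence. #

**Remarks:**

(i) For $\mu>0$, part (a) contains thm. 4 of /12/. The regularity assumption made there provides $\bar v\in V$ with $\ell_i(\bar v)<0$ for $i\in I$. Let $h$ be critical, let $(v_j,\varepsilon_j)\to h$ strongly, and let $\theta>0$. Then $v_j/\varepsilon_j+\theta\bar v$ belongs to the linearizing cone of /12/ for large $j$. So coercivity on that cone implies (SOC\*). Moreover, $\|y\|_2\le C\|v\|_2$ near $u_0$ by (2.4).

(ii) For $\mu=0$ the hypotheses of that theorem are never satisfied. Take positive multiples $h_j$ of elements of $V$, with $\|h_j\|_2=1$ and supports of vanishing measure. Then $h_j+\theta\bar v$ belongs to the linearizing cone for large $j$. By compactness, $L''(u_0)$ is a weakly sequentially continuous quadratic form on $L_2$. Its values along this sequence tend to $\theta^2L''(u_0)[\bar v,\bar v]$. For small $\theta$ this excludes coercivity.

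(iii) For $\mu=0$, controls with $|\{\sigma=0\}|>0$ are excluded by (A3). We also make no claim of necessity without (A4) and (A5).

## 5. The second order condition in explicit form

In this section $\mu=0$, and (A1), (A2) and (3.1) are assumed.

**Theorem 2:** Assume (A3). Suppose that $\varepsilon^{-1}1_{\{0<\sigma\le\varepsilon\}}d\xi$ and $\varepsilon^{-1}1_{\{-\varepsilon\le\sigma<0\}}d\xi$ converge weakly to the same measure $\nu$ on $\hat\Sigma$ as $\varepsilon\to0$. Then (SOC\*) holds if and only if
$$\frac1{2M}\int\psi^2d\nu+\|z_{\psi\nu}(T)\|_D^2+H(\psi\nu)>0\tag{5.1}$$
for all nonzero $\psi\in L_2(\nu)$ such that $m=\psi\nu$ satisfies (4.5). Moreover, (A5) holds if the functions $p_i\beta$, $i\in I$, are linearly independent in $L_2(\nu)$.

**Proof:** Testing $\Theta_\varepsilon$ with $\omega(\xi)1_{(0,R]}(\pm s)$ shows that $\nu\otimes ds$ is the only profile. If $h=\chi\,(\nu\otimes ds)$ with $0\le\chi\le M$, then $m_h=\psi\nu$, where
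$$\psi(\xi)=\int\chi(\xi,s)\operatorname{sign}s\,ds,\qquad\int|s|\chi(\xi,s)\,ds\ge\frac{\psi(\xi)^2}{2M}.$$
For any $\psi\in L_2(\nu)$, equality is attained by taking $\chi=M$ for $s$ between $0$ and $\psi(\xi)/M$, and $\chi=0$ otherwise. If $\psi=0$ but $h\ne0$, then $Q(h)=E(h)>0$. This proves the equivalence.

Consider the convex sets $\{\ell(v)/\varepsilon:\ v\in V,\ v=0\text{ where }|\sigma|>\varepsilon\}\subset R^I$. Their support functions are
$$X\mapsto\frac M\varepsilon\int_{|\sigma|\le\varepsilon}\max\Big(0,\ \operatorname{sign}\sigma\sum_iX_ip_i\beta\Big)d\xi.$$
These are uniformly Lipschitz and converge to $M\int|\sum X_ip_i\beta|\,d\nu$. Under linear independence the limit is positive on the unit sphere. So for small $\varepsilon$ the sets contain a fixed ball around $0$. The functions $v$ in question satisfy $E(v)\le MC_0\varepsilon^2$, and (A5) follows after rescaling $\varepsilon$. #

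These hypotheses allow infinitely many switchings. Suppose that $\varphi$ is Hölder continuous, all $t_i=T$, and $\sigma=(T-t)^{1/2}\sin\log(T-t)$, with $\sigma\ne0$ at $t=0$. The times with $\tau\le T-t\le2\tau$ and $|\sigma|\le s$ form a set of length at most $Cs\tau^{1/2}$. Summing over dyadic $\tau$ gives (A3), (A4) and the existence of $\nu$.

**Theorem 3:** Let $q,f_i$ be Hölder continuous. Suppose that $\sigma$ is of class $C^1$ near its zero set $S\subset\hat\Sigma$, and that $\nabla\sigma=(\sigma_t,\nabla_\Gamma\sigma)\ne0$ on $S$. Suppose also that $\nabla_\Gamma\sigma\ne0$ at those points of $S$ where $t\in\{0,t_1,\dots,t_k,T\}$. Let $dA$ be the surface measure of $S$.

Then (A3) and (A4) hold. Condition (SOC\*) is equivalent to
$$\frac1{u_2-u_1}\int_S|\nabla\sigma|\chi^2dA+2\|z(T)\|_D^2+\int_\Sigma\varphi\,b_{xx}z^2\,d\xi+2\int_S\varphi\,b_{xu}z\chi\,dA>0\tag{5.2}$$
for all nonzero $\chi\in L_2(S)$ such that $m=\chi\,dA$ satisfies (4.5). Here $z=z_m$, the derivatives of $b$ are taken at $(w_0,u_0)$, and the last integral is read as the double integral in $H(m)$.

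In particular, (5.2) implies (4.6). The two are equivalent if the functions $p_i\beta$, $i\in I$, are linearly independent on $S$.

**Proof:** Cover $S$ by finitely many coordinate boxes, in each of which one partial derivative of $\sigma$ is bounded away from zero. We can arrange that this is a spatial derivative unless the box has positive distance from the end faces of the cylinders of $\hat\Sigma$. For small $s$, the boxes cover $\{|\sigma|\le s\}$.

Integrate first along the distinguished coordinate. A box then contributes to $|B(\xi,\rho)\cap\{|\sigma|\le s\}|$ at most $Cs\rho^{n-1}$ if that coordinate is time, and at most $Cs\rho^n$ otherwise. For $s$ bounded away from zero, (2.1) gives the bound $Cs\rho^n$.

Thus the bound $Cs\rho^{n-1}$ holds for all balls, and $Cs\rho^n$ holds for balls meeting an end face. On the remaining balls, $\operatorname{osc}\varphi\le C\rho^\gamma$ for some $\gamma\in(0,1]$, by lemma 1 (iii) and (2.3). This proves (A3) and (A4).

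Using $\sigma$ as a coordinate in each box, we see that the limit in theorem 2 exists, with $d\nu=|\nabla\sigma|^{-1}dA$. With $\psi=|\nabla\sigma|\chi$, inequality (5.2) is twice (5.1). Theorems 1 and 2 give the remaining assertions. #

**Example:** Let $D$ be the unit ball of $R^n$, and let there be no state constraints. Take a radial Neumann eigenfunction $\phi$ with $-\Delta\phi=\Lambda\phi$, $\Lambda>0$, and $\phi=1$ on $\Gamma$. For fixed $t^*\in(0,T)$ put
$$\Phi(t,r)=e^{t-t^*}-e^{(1+\Lambda)(t-t^*)}\phi(r).$$
Let $u_0=u_1$ for $t<t^*$ and $u_0=u_2$ for $t>t^*$. With a parameter $\theta>0$, set
$$w_0=Ku_0,\qquad q=w_0(T)-\tfrac12\Phi(T),\qquad b=u+\theta\big(1-\cos(x-w_0(t,r))\big).$$
Then $w_0$ is the state of $u_0$, $a_0=0$, and $\sigma=\varphi=\Phi|_\Sigma$. This function is positive before $t^*$ and negative after $t^*$. So (3.1) holds, and theorem 3 applies with $S=\{t^*\}\times\Gamma$.

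The left side of (5.2) is $A_1(\chi)-\theta A_2(\chi)$, where
$$A_1(\chi)=\frac\Lambda M\int_\Gamma\chi^2dS+2\|z(T)\|_D^2,\qquad A_2(\chi)=\int_{t^*}^T\!\!\int_\Gamma|\varphi|z^2\,dS\,dt.$$
Neither form depends on $\theta$. The number $\theta^*=\inf A_1/A_2$ is finite, and it is positive by (4.2). By theorem 1, $u_0$ satisfies (4.6) if $\theta<\theta^*$, and it is not locally optimal in $L_1$ if $\theta>\theta^*$.

The conditions of /1/, /7/, /8/, /9/ fail here for every $\theta>0$. To see this, let $v\in V$ concentrate at a point $\eta$ with $t^*<t'<T$, which may be arbitrarily close to $S$. The standard lower bound $G\ge c\tau^{-n/2}$ for $|r-r'|^2\le\tau$ gives $\int_\Sigma|\varphi|G(\cdot,\eta)^2d\xi=\infty$. The terminal term remains $O(\|v\|_1^2)$. By Fatou's lemma,
$$F''(u_0)[v,v]\,/\,\|v\|_1^2\to-\infty.$$

## 6. Second order conditions and regularization

Problems with $\mu=0$ are often approximated by adding a small control cost. The growth (4.6) gives an error estimate of first order, which also allows a perturbation of the target.

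Let $\mu=0$, and let the hypotheses of theorem 1 (a), including (SOC\*), hold. Let $\tilde F$ be the objective with control cost $\tilde\mu\ge0$ and target $\tilde q\in L_2(D)$. Consider any feasible $u$ with $\|w-w_0\|_C<\varepsilon$ and $\tilde F(u)\le\tilde F(u_0)$. Then
$$F(u)-F(u_0)\le C\tilde\mu\|v\|_1+2\|\tilde q-q\|_D\|y(T)\|_D,$$
and (4.6) yields
$$\|u-u_0\|_1+\|w(T)-w_0(T)\|_D\le C\big(\tilde\mu+\|\tilde q-q\|_D\big).$$
In particular, this applies to every minimizer of $\tilde F$ among the feasible controls with $\|w-w_0\|_C\le\varepsilon/2$.
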